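# The Exact Cost of Knowledge Resolution among Agents with Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dong's logic of knowledge pooling, a share passes on only the formulas that the sender knows, and changes only the receiver's actual information cell. It is designed to reveal less than intersecting information. We show that the difference can disappear after linearly many shares, and determine how many. Assume $n\ge3$ agents, each with a secret that is not distributed knowledge among the others, and an atom that the whole group cannot decide. For schedules fixed in advance, making every distributively known fact known to everybody takes exactly $3n-3$ shares on the complete network and $3n+\ell-4$ on a tree with $\ell$ leaves. Making these facts common knowledge takes exactly $3n-2$ and $4n-4$ shares. With intersection, all four numbers are $2n-2$. The results hold for every epistemic message language invariant under collective bisimulation. They show that Dong's resolution operator does not guarantee consensus, and they give a shortest schedule whose permissibility for a receiver implies that of all schedules.

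## 1 Motivation

Is it safe to let agents tell each other only what they know? If it is safe once, does it stay safe when they keep talking? How long must they talk before they agree?

Dong [5] introduces an update $a\triangleright b$ in which $a$ tells $b$ every formula she knows. For a group $G=\{a_1,\dots,a_n\}$, *knowledge resolution* consists of $2n-2$ such shares:
$$R_G\varphi:=[a_1\triangleright a_2]\cdots[a_{n-1}\triangleright a_n][a_n\triangleright a_{n-1}]\cdots[a_2\triangleright a_1]\varphi .$$
Dong argues that this yields less than the *information resolution* $R^i_G$ of [1], which gives every agent the intersection of all accessibility relations. Dong also states that whatever everybody knows after $R_G$ is common knowledge [5, footnote 2]. The following example suggests that the length of the conversation matters.

**Example 1.1 (Masked Data).** Servers $a$ and $b$ each store one bit. A sensitive fact $q$ holds exactly when the bits agree, and no atom names either bit. A customer $c$ buys the knowledge of both servers and learns nothing. She then tells them a harmless fact $p$, such as her billing address, and buys their knowledge again. Under Dong's update she now knows $q$.

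> **Research Question:** How many shares turn distributed knowledge into knowledge?

The question has two parts.

1. Can a fixed sequence of shares achieve everything that information resolution achieves?
2. If so, how short can that sequence be?

When there are $n\ge3$ agents with secrets, in the sense of Definition 2.1, the first answer is yes. The table gives the exact answers to the second. Each column says who must come to know the distributively known facts.

| | one agent | everybody | common knowledge |
|---|---|---|---|
| knowledge sharing, complete network | $2n-2$ | $3n-3$ | $3n-2$ |
| knowledge sharing, tree with $\ell$ leaves | $2n+\ell-3$ | $3n+\ell-4$ | $4n-4$ |
| intersection, any connected network | $n-1$ | $2n-2$ | $2n-2$ |

The last row is classical one-way gossip [7]. The first two rows are proved here.

Section 2 explains when a share acts as an intersection and states the main theorem. Section 3 draws the consequence for permission. Section 4 gives the schedules and the matching countermodels. Section 5 discusses earlier work, and Section 6 concludes.

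## 2 Theory of Knowledge Resolution

### 2.1 Static Information

Let $G$ be the set of all agents, with $|G|=n\ge3$. A model $M=\langle W,\{\sim_i\}_{i\in G},V\rangle$ has an equivalence relation for each agent, whose classes we call *cells*. For nonempty $H\subseteq G$, put ${\sim_H}=\bigcap_{i\in H}{\sim_i}$. Individual knowledge $K_i$, its dual $\hat K_i$, distributed knowledge $D_H$, "everybody knows" $E_G$ and common knowledge $C_G$ have their usual meanings. A *fact* is a Boolean formula.

A *collective bisimulation* [11] preserves atoms and satisfies the back and forth conditions for every $\sim_H$. Below, "bisimilar" always refers to this notion.

The formulas that agents can send are called *messages*. In [5] they include a modality $K^a_b$ whose truth condition itself quantifies over messages. To avoid this circle, we fix any message language, with given truth conditions, that

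- contains the atoms and is closed under $\neg$, $\wedge$ and every $K_i$, and
- is invariant under collective bisimulation.

The basic epistemic language qualifies, with or without $D_H$ and $C_G$. So does its extension by $K^a_b$, if that modality quantifies over messages of a previously defined level.

**Definition 2.1 (Secrets).** Fix distinct atoms $z$ and $p_i$ for $i\in G$. Put
$$\mathsf{Open}:=\neg D_Gz\wedge\neg D_G\neg z,\qquad 
\mathsf{Sec}:=\mathsf{Open}\wedge\bigwedge_{i\in G}\big(K_ip_i\wedge\neg D_{G\setminus\{i\}}p_i\big).$$

This is the usual starting point of gossip, together with one question that the group cannot settle. Nothing else is assumed about the model.

### 2.2 Knowledge Sharing: When a Share Becomes an Intersection

**Definition 2.2 (Share; [5, Definition 2.4]).** Write $s\equiv_{a:w}u$ if $s$ and $u$ agree on every message that $a$ knows at $w$. For $a\neq b$, the share $a\triangleright b$ at $w$ splits $b$'s cell of $w$ into its $\equiv_{a:w}$-classes and changes nothing else. The formula $[a\triangleright b]\varphi$ holds at $w$ if $\varphi$ holds at $w$ in the resulting model.

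A *schedule* $\sigma$ is a finite sequence of shares, and $[\sigma]$ is the corresponding sequence of modalities. Given $(M,w)$, let $M_t$ be the model after $t$ shares. Let $A_i^t$ be the *actual cell* of $i$, that is, her cell of $w$ in $M_t$. Put $I=\bigcap_iA_i^0$.

We also record who has heard from whom. Put $S_i^0=\{i\}$. If share $t$ is $a\triangleright b$, put $S_b^t=S_b^{t-1}\cup S_a^{t-1}$ and leave the other sets unchanged.

**Lemma 2.3.** Let share $t$ be $a\triangleright b$.

1. $A_b^t$ consists of the states of $A_b^{t-1}$ that satisfy, in $M_{t-1}$, all messages known to $a$ at $w$. In particular, a state of $A_b^{t-1}$ survives if it is equal or bisimilar in $M_{t-1}$ to a state of $A_a^{t-1}$.
2. The valuation is constant on each of the other pieces of $A_b^{t-1}$. A cell that does not contain $w$ never changes.
3. $I\subseteq A_i^t$ for every $i$. If $M,w\models\mathsf{Sec}$, then $i$ knows $p_j$ at time $t$ exactly when $j\in S_i^t$.

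*Proof.* Item 1 holds because every known message is true at $w$.

For item 2, some known message $\psi$ fails throughout the piece. For every atom $p$, the message $\psi\vee p$ is also known. It is therefore constant on the piece, and so is $p$. The second sentence follows from Definition 2.2.

For item 3, induction using item 1 gives $\bigcap_{j\in S_i^t}A_j^0\subseteq A_i^t$. It also shows that $i$ knows every fact initially known to a member of $S_i^t$. Both claims follow. ∎

Call a share $a\triangleright b$ *primed* if there was an earlier share $a\triangleright b$ and $a$ has since learned a new fact. Put $\mathsf{open}_a:=\hat K_az\wedge\hat K_a\neg z$.

**Lemma 2.4.** Suppose $M,w\models\mathsf{Open}$.

1. Let $\varphi$ be a fact and $s<t$. If $M_s,u\models\neg K_a\varphi$ and $M_t,u\models K_a\varphi\wedge\mathsf{open}_a$, then $u\in A_a^t$.
2. If share $t$ is a primed share $a\triangleright b$, then $A_b^t=A_b^{t-1}\cap A_a^{t-1}$.

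*Proof.* (1) The $a$-cell of $u$ has changed, so $u\in A_a^s$. If $u$ had since been expelled, its cell would have constant valuation by Lemma 2.3(2). This contradicts $\mathsf{open}_a$.

(2) Agent $a$ always knows $\mathsf{open}_a$, because her actual cell contains $I$. Let $\varphi$ be the new fact. By introspection, she sends $\neg K_a\varphi$ in the earlier share and $K_a\varphi\wedge\mathsf{open}_a$ in share $t$. Every state of $A_b^t$ survived both shares, so it lies in $A_a^{t-1}$ by item 1. The reverse inclusion is Lemma 2.3(1). ∎

**Example 2.5 (Masked Data, Cont'd).** The states are triples of bits $(g,h,p)$, and $q$ holds when $g=h$. Agents $a,b,c$ see $g,h,p$ respectively, and $w=(0,0,1)$. Flipping $g$ and $h$ together is an automorphism, so the first two purchases expel no state.

After $c\triangleright a$ and $c\triangleright b$, the message $K_ap$ holds exactly on $a$'s actual cell, and $K_bp$ holds exactly on $b$'s. The next two purchases therefore reduce the customer's cell to $\{w\}$.

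In a general model, $K_ap$ may also hold on other cells. The earlier share required by Lemma 2.4(2) removes their states from the receiver's actual cell.

### 2.3 The Cost of Resolution

A *network* $\Gamma$ is a connected undirected graph on $G$. A schedule on $\Gamma$ uses only shares between neighbours.

**Definition 2.6.** A schedule $\sigma$ *informs* $r$ if
$$\mathsf{Sec}\wedge D_G\varphi\to[\sigma]K_r\varphi$$
is valid for every fact $\varphi$. It is a *consensus schedule* if the same holds with $C_G$ in place of $K_r$.

Write $\mathrm{one}(\Gamma)$, $\mathrm{all}(\Gamma)$ and $\mathrm{com}(\Gamma)$ for the least length of a schedule on $\Gamma$ that, respectively, informs some agent, informs every agent, or is a consensus schedule.

**Theorem 2.7.** Let $n\ge3$.

1. If $\Gamma$ is complete, then $\mathrm{one}(\Gamma)=2n-2$, $\mathrm{all}(\Gamma)=3n-3$ and $\mathrm{com}(\Gamma)=3n-2$. The last equality holds whenever $\Gamma$ has a Hamiltonian cycle.
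2. If $\Gamma$ is a tree with $\ell$ leaves, then $\mathrm{one}(\Gamma)=2n+\ell-3$, $\mathrm{all}(\Gamma)=3n+\ell-4$ and $\mathrm{com}(\Gamma)=4n-4$.
3. On each of these networks, some shortest consensus schedule $\sigma$ validates
$$\mathsf{Sec}\to\big([\sigma]\psi\leftrightarrow R^i_G\psi\big)$$
for every message $\psi$.

The upper bounds hold over all models, and the lower bounds already hold over finite models.

**Proposition 2.8.** The schedule of $R_G$ informs no agent. Moreover, $R_GE_G\varphi\to R_GC_G\varphi$ fails for an atom $\varphi$ in a finite pointed model of $\mathsf{Sec}$.

Thus one application of $R_G$ is indeed weaker than $R^i_G$, but it need not produce consensus. On the line network that $R_G$ uses, guaranteeing consensus takes exactly twice as many shares. Both results are proved in Section 4.

## 3 Permissible Knowledge Resolution

A deontic model [5] adds a nonempty symmetric relation $O\subseteq\bigcup_i{\sim_i}$. The constant $\mathsf O$ holds at the states that have an $O$-successor. Shares do not change $O$, and messages do not mention it. Permission to share is
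$$P(a\triangleright b):=[a\triangleright b]\hat K_b\mathsf O .$$
Call a schedule *permissible for $r$* at $(M,w)$ if each share received by $r$ is permitted when it is made.

**Example 3.1 (Masked Data, Cont'd).** Let $\mathsf O$ hold exactly where $q$ fails. The first five shares of Example 1.1 are permitted. The sixth repeats the second, and in between its sender has learned only a fact supplied by the customer. It is nevertheless forbidden.

An auditor must therefore consider whole conversations. Among agents with secrets, one conversation is enough.

**Theorem 3.2.** Fix an agent $r$ on the complete network. There is a schedule $\sigma$ of $2n-2$ shares such that, at every pointed deontic model of $\mathsf{Sec}$, the following are equivalent:

- (a) $\sigma$ is permissible for $r$;
- (b) every schedule is permissible for $r$;
- (c) $\neg D_G\neg\mathsf O$ holds.

No shorter schedule makes (a) imply (b) at all such models.

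*Proof.* Proposition 4.1 below gives a schedule $\sigma$ of this length after which $r$'s actual cell is $I$. Condition (c) says that $I$ contains an $\mathsf O$-state, so (a) implies (c). Lemma 2.3(3) shows that (c) implies (b), and (b) implies (a) trivially.

A shorter schedule $\tau$ does not inform $r$, by Theorem 2.7. Take a pointed model of $\mathsf{Sec}\wedge D_G\varphi\wedge\neg[\tau]K_r\varphi$, where $\varphi$ is a fact. Let $O$ be the identity on the $\neg\varphi$-states. Then $\tau$ is permissible for $r$, but (c) fails, and hence so does (b). ∎

## 4 Schedules, Countermodels, and Optimality

### 4.1 Schedules

In this subsection $M,w\models\mathsf{Sec}$. By Lemma 2.3(3), an agent learns a new fact whenever her set $S_i^t$ grows.

For a rooted tree, we use four sweeps of $n-1$ shares each.

- In $\uparrow$, every agent except the root speaks to her parent, in order of decreasing depth.
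- In $\downarrow$, every agent except the root hears from her parent, in order of increasing depth.
- The sweeps $\uparrow'$ and $\downarrow'$ consist of the same shares in the reverse order.

In an initial sweep $\uparrow'$, each sender speaks before she has received anything. If all shares of $\uparrow$ are primed, Lemma 2.4(2) shows that the root's actual cell becomes $I$. If all shares of a subsequent $\downarrow$ are primed, every actual cell becomes $I$.

**Proposition 4.1.** A fixed schedule reduces the actual cell of a fixed agent to $I$, using $2n+\ell-3$ shares on a tree with $\ell$ leaves, and $2n-2$ shares on the complete network.

*Proof.* Root the tree at a leaf. Perform $\uparrow'$, let each of the other $\ell-1$ leaves hear from her parent, and perform $\uparrow$. Each sender in $\uparrow$ has received a new secret since her first share, so all shares of $\uparrow$ are primed.

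On the complete network, name the agents $0,\dots,m$, where $m=n-1\ge2$. Use the $2m$ shares
$$1\triangleright0,\ 2\triangleright1,\ \dots,\ m\triangleright m{-}1;\qquad 1\triangleright m;\qquad m\triangleright m{-}1,\ \dots,\ 3\triangleright2;\qquad 2\triangleright0 .$$
The third block is empty if $m=2$. Its shares are primed, so agent 2's final actual cell lies in $A_2^0\cap\dots\cap A_m^0$. Let $u$ belong to agent 0's final actual cell. It suffices to place $u$ in the final actual cells of agents 1 and 2.

Since $u$ survived the first share, $M_0,u\models\neg K_1p_2$. Agent 1 receives only the second share. Hence $\chi=K_1p_2\wedge\mathsf{open}_1$ has the same extension at all times $t\ge2$, and she knows it. The last three blocks pass $\chi$ along $1,m,\dots,2,0$. So $u$ satisfies $\chi$ at the end, and Lemma 2.4(1) puts $u$ in agent 1's actual cell.

Consequently $u$ survived the second share, so $M_1,u\models\neg K_2p_1$. It also survived the last share, in which agent 2 sends $K_2p_1\wedge\mathsf{open}_2$. Lemma 2.4(1) puts $u$ in agent 2's actual cell. ∎

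**Proposition 4.2.** A fixed schedule reduces every actual cell to $I$, using $4n-4$ shares on a tree, and $3n-2$ shares on a network with a Hamiltonian cycle.

*Proof.* Root the tree at a leaf $r$ and perform $\uparrow'\,\downarrow'\,\uparrow\,\downarrow$. In $\downarrow'$, every agent other than $r$ learns her parent's secret, so the shares of $\uparrow$ are primed.

The root speaks last in $\downarrow'$. Hence no other sender in that sweep knows $p_r$ when she speaks. The root herself then knows only two of the $n\ge3$ secrets. Every sender in $\downarrow$ knows all secrets, so those shares are primed too.

Given a Hamiltonian cycle $0,1,\dots,m$, root the path $0,1,\dots,m$ at $0$ and perform
$$\uparrow';\qquad 0\triangleright m;\qquad \uparrow;\qquad 0\triangleright m,\ m\triangleright m{-}1,\ \dots,\ 2\triangleright1 .$$
There are $3m+1=3n-2$ shares. Each $j\ge1$ first speaks to $j-1$ knowing one secret, and knows more at her later shares. Agent 0 first speaks to $m$ knowing two secrets, and later knows all of them. Thus the last $2m$ shares are primed, and they reduce every actual cell to $I$. ∎

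### 4.2 Countermodels

The countermodels contain cells that already look as the actual cells will look at a later time. When that time comes, no message distinguishes the copy from the original.

Fix a schedule $\sigma$. Let $U=\{0,1\}^{G\cup\{z\}}$, let $\mathbf 1$ be the all-ones vector, and put
$$F_i^t=\{v\in U: v_j=1\text{ for all }j\in S_i^t\}.$$
All three countermodels have the following form.

- The state set is $U\times\Lambda$ for a finite set $\Lambda$ of labels, and $w=(\mathbf 1,\lambda_0)$.
- At $(v,\lambda)$, the atoms $p_j$ and $z$ have the values $v_j$ and $v_z$. Atoms not mentioned are false everywhere.
- The initial actual cell of $i$ is $F_i^0\times\Lambda_i$, where $\lambda_0\in\Lambda_i\subseteq\Lambda$.
- For each agent we list the actual cell first, followed by some other cells. All unlisted states form singleton cells.

The states with label $\lambda_0$ supply the witnesses for $\mathsf{Sec}$, so $\mathsf{Sec}$ holds at $w$.

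Call the run *regular up to $t$* if $A_i^{t'}=F_i^{t'}\times\Lambda_i$ for all $i$ and all $t'\le t$. We use the following observation.

> **(R)** Suppose the run is regular up to $t$ and share $t+1$ is $a\triangleright b$. If every state of $F_b^{t+1}\times\Lambda_b$ is bisimilar in $M_t$ to a state of $A_a^t$, then the run is regular up to $t+1$. This holds in particular if $\Lambda_b\subseteq\Lambda_a$.

Indeed, these states survive by Lemma 2.3(1). Every other state of $A_b^t$ falsifies a secret known to $a$.

A share *leaves* a group $X$ if its sender is in $X$ and its receiver is not.

**Lemma 4.3.** Let $\sigma$ inform $r$, and let $X$ be a nonempty group with $r\notin X$. Then some share leaves $X$. If only one does, then every nonempty group $Y$ disjoint from $X$ is left by an earlier share.

*Proof.* The first claim holds because $r$ must learn the secrets of $X$. Suppose that share $s+1$ is the only one leaving $X$, and that no earlier share leaves $Y$.

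Take labels $(g,h)\in\Lambda=\{0,1\}^2$, with $\lambda_0=(0,0)$. Let a further atom $q$ hold exactly when $g=h$. The listed cells are:

- for $i\in X$: $F_i^0\times\{g=0\}$ and $F_i^s\times\{g=1\}$;
- for $i\in Y$: $F_i^0\times\{h=0\}$ and $F_i^s\times\{h=1\}$;
- for every other $i$: $F_i^0\times\Lambda$.

Then $D_Gq$ holds at $w$. Each of the first $s$ shares stays inside $X$, stays inside $Y$, or has its sender outside both. By (R), the run is regular up to $s$.

We claim that $\pi(v,g,h)=(v,1-g,1-h)$ is an automorphism of $M_s$. The only states with the same valuation as $u$ are $u$ and $\pi u$.

- For $i\in X\cup Y$, the map $\pi$ exchanges the actual cell with the second listed cell. The initial actual cell never contains both $u$ and $\pi u$, so all remaining cells are singletons by Lemma 2.3(2).
- For any other $i$, the map $\pi$ preserves the actual cell. The remaining cells are singletons or pairs $\{u,\pi u\}$, so $\pi$ permutes them.

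This proves the claim.

Now $u=(\mathbf 1,1,0)$ lies in $A_i^s$ for every $i\notin X$, while $\pi u$ lies in $A_i^s$ for every $i\in X$. So $u$ survives share $s+1$. From then on, agents outside $X$ hear only from one another, and $u$ stays in all their actual cells. Since $q$ fails at $u$, agent $r$ does not learn $q$, a contradiction. ∎

The next model has a copy for every time, which allows one agent to speak arbitrarily often.

**Lemma 4.4.** If some agent $x$ receives no share of $\sigma$, except possibly the last, then $\sigma$ informs nobody.

*Proof.* Let $L$ be the length of $\sigma$, and put $B=\{*\}\cup(\{0,\dots,L\}\times\{0,1\})$. Define $\varepsilon(*)=0$ and $\varepsilon(d,e)=e$. Take labels $(g,h)\in\{0,1\}\times B$, with $\lambda_0=(0,*)$. Let $q$ hold exactly when $g=\varepsilon(h)$. The listed cells are:

- for $x$: $F_x^0\times\{0\}\times B$ and $F_x^0\times\{1\}\times B$;
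- for $i\ne x$: $F_i^0\times\{0,1\}\times\{*\}$, and $F_i^d\times\{0,1\}\times\{(d,e)\}$ for every $(d,e)$.

Again $D_Gq$ holds at $w$.

Suppose the run is regular up to $t<L$. The cells of $x$ are unchanged. All expelled pieces are singletons, because states with $h=*$ have distinct valuations. Put $\mathrm{date}(*)=t$ and $\mathrm{date}(d,e)=d$. In $M_t$, the non-singleton cells of $i\ne x$ are then exactly the sets
$$F_i^{\mathrm{date}(h)}\times\{0,1\}\times\{h\}\qquad(h\in B).$$

Let $Z$ relate states with the same valuation and the same date. We check that $Z$ is a collective bisimulation on $M_t$. As it is symmetric, the forth condition suffices.

Let $u=(v,g,h)$ and $u'=(v,g',h')$ be related, and put $\delta=g\oplus g'=\varepsilon(h)\oplus\varepsilon(h')$. Suppose $u\sim_Hy$, where $y=(v_1,g_1,h_1)$. If $y=u$, answer with $u'$. Otherwise answer with $y'=(v_1,g_1\oplus\delta,h_1')$, where
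$$h_1'=\begin{cases}h'&\text{if }h_1=h,\\ (\mathrm{date}(h_1),\ \varepsilon(h_1)\oplus\delta)&\text{otherwise.}\end{cases}$$
Then $yZy'$. If $x\in H$, then $g_1=g$ and $v,v_1\in F_x^0$, so $u'\sim_xy'$. If $i\in H\setminus\{x\}$, then $h_1=h$ and $v,v_1\in F_i^{\mathrm{date}(h)}=F_i^{\mathrm{date}(h')}$, so $u'\sim_iy'$. This proves the forth condition.

Now consider share $t+1$.

- If it does not involve $x$, regularity continues by (R).
- If $x$ is the sender, each $(v,g,*)$ with $v\in F_x^0$ is $Z$-related to $(v,0,(t,g))\in A_x^t$. Regularity again continues.
- If $x$ is the receiver, this is the last share. The state $(\mathbf 1,0,(t,1))$ survives, since it is $Z$-related to the state $(\mathbf 1,1,*)$ in the sender's actual cell.

At the end, every $i\ne x$ still considers $(\mathbf 1,1,*)$ possible, and $x$ considers some $(\mathbf 1,0,(d,1))$ possible. These states falsify $q$. ∎

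**Lemma 4.5.** Let $\sigma$ be a consensus schedule, $X$ a nonempty group, and $b\notin X$. At least two shares leave $X$ no later than the last share received by $b$.

*Proof.* Fix $x\in X$. There is at least one such share, since $b$ must learn $p_x$. Suppose that share $s+1$ is the only one. Take $\Lambda=\{0,1,2\}$ and $\lambda_0=0$, with these cells:

- for $i\in X$: $F_i^0\times\{0\}$ and $F_i^s\times\{1,2\}$;
- for $i\notin X$: $F_i^0\times\{0,1\}$ and $F_i^s\times\{2\}$.

By (R), the run is regular up to $s$.

In $M_s$, states with the same first coordinate are bisimilar. A move that keeps this coordinate is answered by staying put. A $\sim_H$-move that changes it from $v$ to $v'$ requires $v,v'\in F_i^s$ for all $i\in H$, by Lemma 2.3(2). The move from $v$ to $v'$ is then available at every fixed label.

In particular, $(\mathbf 1,1)$ is bisimilar to $w$ and survives share $s+1$. It stays in all actual cells outside $X$ through $b$'s last reception, and hence stays in $b$'s to the end.

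Since $x\notin S_b^s$, some $v\in F_b^s$ has $v_x=0$. Non-actual cells never change, so the final model contains the path
$$w\sim_b(\mathbf 1,1)\sim_x(\mathbf 1,2)\sim_b(v,2).$$
Thus $K_bK_xK_bp_x$ fails at $w$, and so does $C_Gp_x$, a contradiction. ∎

### 4.3 Optimality

*Proof of Theorem 2.7.* Propositions 4.1 and 4.2 give the upper bounds for $\mathrm{one}$ and $\mathrm{com}$. We now prove the lower bounds and compute $\mathrm{all}$.

**One agent, complete network.** Suppose that $\sigma$ informs $r$ with at most $2n-3$ shares. By Lemma 4.3, every other agent speaks.

If $r$ is silent, some $x\ne r$ speaks exactly once. This contradicts Lemma 4.3 with $X=\{x\}$ and $Y=\{r\}$.

If $r$ speaks, the other $n-1$ agents make at most $2n-4$ shares, so two of them speak exactly once. Let $x$ be the earlier speaker and $y$ the later. This contradicts Lemma 4.3 with $X=\{x\}$ and $Y=\{y\}$.

**One agent, trees.** Let $\sigma$ inform $r$. We may assume that $r$ receives its last share. For any edge, apply Lemma 4.3 to its two sides, with $r\in Y$. This shows that every edge carries at least two shares.

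It remains to find $\ell-1$ edges that carry at least three. Since $n\ge3$, distinct leaves have distinct edges.

Each leaf other than $r$ speaks, by Lemma 4.3, and receives, by Lemma 4.4. At most one of these leaves speaks only once, by the argument with $x$ and $y$ above. So their edges carry at least three shares, with at most one exception. This suffices unless $r$ is a leaf and there is an exceptional leaf $x$.

In that case $r$ speaks, by Lemma 4.3 with $X=\{x\}$ and $Y=\{r\}$. She also receives at least twice, by Lemma 4.4. Her edge therefore replaces the exceptional one. Hence $\sigma$ has at least $2(n-1)+\ell-1$ shares.

**Everybody.** On every network,
$$\mathrm{all}(\Gamma)=\mathrm{one}(\Gamma)+n-1 .$$
For the upper bound, the informed agent broadcasts along a spanning tree. For the lower bound, note that every agent must receive a share, and take the agent whose last reception comes first. The prefix ending there informs her, and the other $n-1$ agents each receive a later share.

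**Consensus.** On a tree, Lemma 4.5 forces two shares in each direction along every edge. This gives $4n-4$.

On an arbitrary network, let $b$ and $b'$ have the two earliest last receptions, at times $t<t'$. Apply Lemma 4.5 to singleton groups. Every agent other than $b'$ speaks twice by time $t'$, and $b'$ speaks twice by time $t$. So $t'\ge2n$. The other $n-2$ agents each receive a later share, which gives $3n-2$.

**Item 3.** After a schedule from Proposition 4.2, every actual cell is $I$. The identity on $I$ is then a collective bisimulation between the final model and the model produced by $R^i_G$. ∎

*Proof of Proposition 2.8.* In $R_G$, agent $a_1$ receives only the last share, so Lemma 4.4 applies. She also speaks only once. Take the model from the proof of Lemma 4.5, with $X=\{a_1\}$ and $b=a_2$. After $R_G$, everybody knows $p_{a_1}$, but it is not common knowledge. ∎

### 4.4 Other Initial Situations

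Secrets ensure that agents have something to learn. Call an agent *saturated* if she initially knows every fact known to any agent. One such agent can be tolerated, but two cannot.

**Proposition 4.6.**

1. Suppose that $\mathsf{Open}$ holds and no agent other than $r$ is saturated. On the star rooted at its centre $r$, the schedule $\uparrow\,\downarrow\,\uparrow\,\downarrow$ makes every distributively known fact known to everybody.
2. There is a finite pointed model of $\mathsf{Open}\wedge D_Gq$, with exactly two saturated agents, in which no schedule lets anybody learn $q$.

*Proof.* (1) The leaves first speak before receiving anything, and each learns a fact in the first $\downarrow$. So the second $\uparrow$ is primed and reduces $r$'s actual cell to $I$. The final sweep passes on her facts.

(2) Take states $(g,h,p,z)\in\{0,1\}^4$, with $w=(0,0,1,1)$ and $q$ true when $g=h$. Agent $x$ sees $g$ and $p$, agent $y$ sees $h$ and $p$, and the others see nothing. Let $\pi$ flip $g$ and $h$.

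We show by induction that $\pi$ remains an automorphism and that no $p$-state is expelled. Given this up to some time, each actual cell contains $u$ or $\pi u$ for every $p$-state $u$. So the next share expels no $p$-state, and in particular leaves the cells of $x$ and $y$ unchanged. Any other receiver has a $\pi$-invariant actual cell, and no message separates $u$ from $\pi u$. Her new cells are therefore $\pi$-invariant, which completes the induction.

Each actual cell thus retains a state satisfying $p\wedge\neg q$. ∎

## 5 Related Work

### 5.1 Distributed Knowledge and Full Communication

Van der Hoek, van Linder and Meyer [9] showed that distributed knowledge can exceed what follows from the formulas that agents know. Roelofsen [11] studied this gap further. The two hidden bits used in our examples are a standard device for exhibiting it.

Galimullin and Kuijer [6] compare simultaneous, sequential and transfinite exchanges of formulas. Their messages are evaluated in the original model, so they never separate bisimilar states. Here each message is evaluated in the current model.

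Ågotnes and Wáng [1] and Baltag and Smets [2] take intersection as a primitive update. Theorem 2.7(3) recovers its effect at the actual state from the exchange of formulas, under $\mathsf{Sec}$.

### 5.2 Gossip

Harary and Schwenk [7] proved that spreading all secrets takes $2n-2$ one-way calls on any strongly connected network. Herzig and Maffre [8] studied higher-order goals. The closest quantitative result is due to Cooper et al. [4]: knowledge of all secrets to depth $d$ takes exactly $(d+1)(n-1)$ one-way calls on networks with a bidirectional Hamiltonian path. Our counting of last receptions follows the usual argument in this literature.

For $d=2$ their number is also $3n-3$, but the problem differs. They propagate propositional fluents that represent nested knowledge of the secrets. Our goals include facts that follow from no agent's initial messages, even taken together, and our lower bounds require Kripke models that conceal such facts. The answers differ as well. Informing everybody on a line takes $3n-2$ shares here, and common knowledge has a finite cost.

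### 5.3 Local Link Deletion

Updates that depend on the point of evaluation are known to behave differently from global ones. Examples are local announcements [3] and definable link deletion [10]. The general idea that a local change leaves a recognisable mark belongs to that line of work. Lemma 2.4 applies it to a sender who reports her knowledge before and after learning a fact.

Our results concern the update as printed in [5, Definition 2.4], which splits a single cell. We use none of the axioms proposed there, and make no claim about a variant that refines all the receiver's cells at once.

## 6 Conclusions

Among at least three agents satisfying $\mathsf{Sec}$, restricting communication to known formulas delays the disclosure of distributively known facts but does not prevent it. We have determined the delay exactly on complete networks and on all trees. Unlike the cost of intersection, it depends on the network. On a tree, each additional leaf adds one share to the cost of informing everybody. On the complete network, common knowledge costs exactly one share more than informing everybody.

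Two questions remain open. The first is to determine the three costs on arbitrary networks. The second concerns a scheduler who may inspect the model before choosing a schedule. Our countermodels depend on the schedule, so they do not settle whether such a scheduler can do better.
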